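# A SHORT CONVERGENCE PROOF FOR THE CONVEX SIMPLEX METHOD

Claude

*Autonomous unpublished manuscript*

This paper gives a short, direct proof of Zangwill's convergence theorem for the convex simplex method, which minimizes a continuously differentiable convex function subject to linear constraints. Degeneracy and arbitrary tie breaking are allowed. We show that if an infinite run never repeats a point together with its tableau, then each of its cluster points is optimal. This hypothesis is implied by Zangwill's anti-cycling assumption, and it can be enforced by breaking ties lexicographically. The proof rests on one observation: steps that stop at a bound leave every non-basic variable either unchanged or zero, so a string of such steps can visit only finitely many points.

## Background

Zangwill [10] introduced the convex simplex method, abbreviated CSM, and proved its convergence under an anti-cycling assumption and an assumption on a level set (Theorem 3 of [10]). His proof restarts the algorithm at a cluster point supposed not to be optimal. Three lemmas then carry the choice of variable, the degenerate pivot and the line search to the limit. They are applied along a chain of nested subsequences until a cycle has been built at the cluster point.

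The textbook accounts [1, 7] present the method under a non-degeneracy assumption, which removes the case responsible for most of this work. Huard [5], Smeers [9] and Mokhtar-Kharroubi [8] study the convergence of related reduced gradient methods, and Dembo and Klincewicz [4] treat degeneracy in such methods computationally. I know of no earlier proof of the full theorem, degeneracy included, other than Zangwill's.

The proof below takes a different route. It uses one counting argument and one passage to the limit, and it never runs the algorithm from a limit point.

Its ingredients have precedents. Setting aside the steps that hit a constraint and bounding their number is familiar from active set methods, for instance Beale's [2]. The closest argument known to me is that of Lacoste-Julien and Jaggi [6], who bound the number of consecutive "swap steps" of the pairwise Frank–Wolfe method. Using monotonicity to pass from a well-behaved subsequence of iterations to the whole sequence is the idea of the spacer step [7, 11]. The contribution here is to see that the CSM supplies its own spacer steps, and that their starting points can be kept bounded.

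## Overview of the Proof

The problem is

$$\text{(P)}\qquad \text{Min } f(x)\quad\text{subject to}\quad Ax=b,\quad x\ge 0,$$

where $f$ is convex and continuously differentiable on $\mathbb R^n$, and $A$ is $m\times n$ of rank $m\ge1$. A prime denotes transposition.

Each iteration of the CSM moves along a line. We call it *blocked* if it goes as far as feasibility permits, and *free* otherwise. A free iteration minimizes $f$ on the entire line, so the constraints do not interfere when we take limits. A blocked iteration is troublesome in the limit but easy to count, because it creates no new positive value for a non-basic variable.

Hence, unless the method cycles, every iteration is followed by a free one whose non-basic variables are no larger. If the iterates have a cluster point, the starting points of the free iterations then have one too. That point is optimal, and all cluster points have the same objective value.

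## Mathematical Statement of the Algorithm

A *basis* is a list $B=(B_1,\dots,B_m)$ of columns forming a nonsingular submatrix $A_B$. Its *tableau* is $T=(t_{ij})=A_B^{-1}A$, taken together with the list $B$. There are finitely many tableaux. Given the tableau, a solution of $Ax=b$ is determined by its non-basic components:

$$x_B=A_B^{-1}\Big(b-\sum_{i\notin B}A_i x_i\Big),\tag{1}$$

where $A_i$ is column $i$ of $A$. The *relative cost vector* for $T$ is

$$c(x)=\nabla f(x)-T'\,\nabla f(x)_B .$$

It is continuous in $x$, and its basic components vanish.

For a non-basic index $s$, let $e$ be the vector with $e_s=1$, $e_{B_i}=-t_{is}$ for $i=1,\dots,m$, and all other components zero. This is the direction that increases $x_s$ while adjusting only the basic variables. It satisfies

$$Ae=0,\qquad \nabla f(x)'e=c_s(x)\quad\text{for all }x.\tag{2}$$

We need the usual sufficient condition for optimality.

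**Lemma 1.** Let $y$ be feasible, and let $c=c(y)$ be computed from any tableau $T$. If $c_i\ge0$ and $c_iy_i\le0$ for all $i$, then $y$ is optimal.

*Proof.* For feasible $w$ we have $T(w-y)=0$. Hence $\nabla f(y)'(w-y)=c'w-c'y\ge0$, and $f(w)\ge f(y)$ by convexity. Q.E.D.

The following assumption from [10] is needed only for conclusions about unboundedness. Here $x^1$ is the starting point.

**Assumption A.** If the optimal value of (P) is finite, then the set $L=\{x\text{ feasible}: f(x)\le f(x^1)\}$ is bounded.

### The Algorithmic Procedure

This is the procedure of [10], with its Cases A, B and C written as one step. Ties may be resolved in any way.

*Initialization.* Take a basic feasible solution $x^1$ and its tableau $T^1$.

*Iteration $k$.* Let $c^k=c(x^k)$ be computed from $T^k$.

*Step 1.* Put
$$\sigma^k=\max_i\,\max\{-c_i^k,\ c_i^kx_i^k\}\ \ge 0 .$$
If $\sigma^k=0$, stop.

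*Step 2.* Either choose $s$ with $-c_s^k=\sigma^k$ and put $d^k=e$, or choose $s$ with $c_s^kx_s^k=\sigma^k$ and put $d^k=-e$. In both cases $s$ is non-basic, and $\nabla f(x^k)'d^k=-|c_s^k|<0$.

*Step 3.* Let $\Delta^k=\sup\{\lambda\ge0: x^k+\lambda d^k\ge0\}$, possibly infinite. Choose a real $\lambda^k$ minimizing $f(x^k+\lambda d^k)$ over $0\le\lambda\le\Delta^k$, and stop if there is none. Put $x^{k+1}=x^k+\lambda^kd^k$.

- If $\lambda^k<\Delta^k$, the iteration is *free*. Keep the tableau.
- If $\lambda^k=\Delta^k$, the iteration is *blocked*, and $x_i^{k+1}=0$ for some $i$ with $d_i^k<0$. If a basic index $i=B_r$ has this property, pivot on $t_{rs}^k$, so that $s$ replaces $B_r$ in the basis. Otherwise $i=s$, and the tableau is kept.

The iterates are feasible and $f(x^k)$ is nonincreasing. We shall use three further properties.

**(S)** At every iteration and for every $i$,
$$\max\{-c_i^k,\ c_i^kx_i^k\}\le |c_s^k|\,(1+x_s^k).$$

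Indeed, the left side is at most $\sigma^k$, which equals $|c_s^k|$ or $|c_s^k|x_s^k$.

**(F)** If iteration $k$ is free, then $f(x^k+\lambda d^k)\ge f(x^{k+1})$ for all real $\lambda$.

Indeed, the slope at $\lambda=0$ is negative, so $0<\lambda^k<\Delta^k$. The slope at $\lambda^k$ is therefore zero, and convexity gives the inequality.

**(B)** If iteration $k$ is blocked, then each variable that is non-basic in $T^{k+1}$ either is zero at $x^{k+1}$, or was non-basic in $T^k$ and has kept its value.

Indeed, the only non-basic variable that moves is $x_s$, which ends up basic or zero. A variable that leaves the basis is zero.

## Convergence Proof

We first dispose of finite runs.

**Theorem 1.** If the procedure stops in Step 1 of iteration $k$, then $x^k$ is optimal. If it stops in Step 3 and Assumption A holds, then the optimal value is $-\infty$.

*Proof.* The first statement is Lemma 1. For the second, the searched points at which $f\le f(x^k)$ form a nonempty closed subset of $L$. If $L$ were bounded, $f$ would attain its minimum on this subset and the procedure would not stop. Q.E.D.

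### The Anti-Cycling Assumption

Zangwill's anti-cycling assumption, abbreviated ACA, says that the algorithm, started from any feasible point and tableau, never returns to that same point and tableau. We need only its consequence for the run at hand:

**(N)** No pair $(x^k,T^k)$ occurs twice.

The next theorem therefore contains Theorem 3 of [10].

**Theorem 2.** Consider an infinite run of the CSM that satisfies (N). Then every cluster point of $\{x^k\}$ is optimal. If there is no cluster point and Assumption A holds, then the optimal value is $-\infty$.

*Proof.* If there is no cluster point, then $L$, which contains all the iterates, is unbounded. This gives the second statement.

Now let a subsequence $\{x^k\}_{k\in K}$ converge to $x^*$. Then $x^*$ is feasible, and by monotonicity the whole sequence $f(x^k)$ decreases to $f(x^*)$.

By Lemma 2 below, for each $k\in K$ there is a free iteration $j\ge k$ such that $0\le x_i^j\le x_i^k$ for every $i$ non-basic in $T^j$. By (1) and the finiteness of the set of tableaux, these points $x^j$ are bounded. So there is an infinite set $J$ of free iterations along which $x^j$ converges to a feasible point $y$, while the tableau $T$, the index $s$ and the direction $d=\pm e$ stay fixed. Note that $f(y)=f(x^*)$.

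For every real $\lambda$ and every $j\in J$, (F) gives

$$f(x^j+\lambda d)\ \ge\ f(x^{j+1})\ \ge\ f(y).$$

Letting $j\to\infty$ in $J$, we get $f(y+\lambda d)\ge f(y)$ for all real $\lambda$. Hence $\nabla f(y)'d=0$, which by (2) means $c_s(y)=0$. Along $J$, the inequality (S) thus tends to

$$\max\{-c_i(y),\ c_i(y)\,y_i\}\le0\qquad\text{for all }i.$$

By Lemma 1, $y$ is optimal. Since $f(x^*)=f(y)$, so is $x^*$. Q.E.D.

**Lemma 2.** In an infinite run satisfying (N), for each $k$ there is a free iteration $j\ge k$ such that

$$x_i^j\in\{0,\,x_i^k\}\qquad\text{for every }i\text{ non-basic in }T^j.\tag{3}$$

*Proof.* Condition (3) holds for $j=k$. By (B), it passes from $j$ to $j+1$ whenever iteration $j$ is blocked. By (1), at most $2^{n-m}$ points satisfy it for each tableau, so only finitely many pairs $(x^j,T^j)$ satisfy it. By (N), the iterations from $k$ on cannot all be blocked. Take $j$ to be the first free one. Q.E.D.

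## Some Remarks

The proof is complete, and nothing above depends on these remarks.

a) Convexity was used only in Lemma 1 and in (F). Each time it served to deduce $f(w)\ge f(y)$ from $\nabla f(y)'(w-y)\ge0$. This implication is the definition of pseudo-convexity, so both theorems hold for continuously differentiable pseudo-convex $f$, an extension mentioned in [10]. It also suffices that $f$ be defined, with these properties, on an open convex set containing the feasible set. The proof of Theorem 2 needs (F) only for small $|\lambda|$.

b) The limit in (S) plays the part of Lemma 2 of [10], and as there it depends on the factor $x_i^k$ in the selection rule. Lemmas 3 and 4 of [10] have no counterpart here, because we never take a limit of ratio tests, of pivots, or of minima over moving segments.

c) In [10] the ACA is applied to a run started at the cluster point, with ties broken as the chosen subsequences dictate. Condition (N) concerns only the iterations actually performed. It can therefore be enforced by the lexicographic rule of Dantzig, Orden and Wolfe [3], as follows.

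Call an iteration *degenerate* if $\Delta^k=0$. Such an iteration is a pivot, since $x_s$ is decreased only when it is positive. At the start of each maximal string of consecutive degenerate iterations, record $R=A_B$. Throughout the string, consider the rows $r$ with $x^k_{B_r}=0$ and $d^k_{B_r}<0$. Among them, pivot in a row for which row $r$ of $A_B^{-1}R$, divided by $|d^k_{B_r}|$, is lexicographically least. This rule only settles a tie that Step 3 leaves open.

**Corollary.** With this rule every run satisfies (N). The conclusions of Theorem 2 then hold for every infinite run, without any anti-cycling assumption.

*Proof.* If $\Delta^k>0$, then $f(x^{k+1})<f(x^k)$. A pair can therefore recur only through a string of degenerate iterations, during which the point $x$ is fixed.

For each basis of the string, let $Y$ be the $n\times m$ matrix with $AY=R$ whose non-basic rows are zero. Its basic rows $Y_i$ form the nonsingular matrix $A_B^{-1}R$. A pivot in row $r$ replaces $Y$ by $Y+d^k\theta$, where $\theta$ is the row vector $Y_{B_r}/|d^k_{B_r}|$.

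We claim that $Y_i$ is lexicographically positive for every basic $i$ with $x_i=0$. This is true initially, when $A_B^{-1}R$ is the identity. If it is true before a pivot, then $\theta$ is lexicographically positive. Let $i$ be basic after the pivot, with $x_i=0$. There are three cases.

- If $i=s$, then $d_s^k=1$ and the new row is $\theta$.
- If $i\ne s$ and $d_i^k\ge0$, the row $Y_i+d_i^k\theta$ is lexicographically positive.
- If $i\ne s$ and $d_i^k<0$, that row is lexicographically nonnegative by the choice of $r$, and it is nonzero by nonsingularity.

This proves the claim. Since $\nabla f(x)'d^k<0$, the row vector $\nabla f(x)'Y$ strictly decreases in the lexicographic order at each pivot. It depends only on the basis, so no basis recurs. Q.E.D.

## An Example

Consider

$$\text{Min } 2x_1+(x_2-1)^2\quad\text{subject to}\quad x_1+x_2+x_3=4,\quad x\ge0,$$

started at $(4,0,0)$. The run is as follows.

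| $k$ | $x^k$ | basic variable | $c^k$ | move | type |
|---|---|---|---|---|---|
| 1 | $(4,0,0)$ | $x_1$ | $(0,-4,-2)$ | increase $x_2$ | free |
| 2 | $(2,2,0)$ | $x_1$ | $(0,0,-2)$ | increase $x_3$ | blocked |
| 3 | $(0,2,2)$ | $x_3$ | $(2,2,0)$ | decrease $x_2$ | free |
| 4 | $(0,1,3)$ | $x_3$ | $(2,0,0)$ | stop | |

Lemma 2 with $k=2$ corresponds to $j=3$. After the blocked iteration, the non-basic variable $x_1$ is zero and the non-basic variable $x_2$ still has the value $2$. The new positive non-basic values, $2$ and then $1$, are created only by the free iterations.
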